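\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{de}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{A Short Proof of Two Existence Theorems for Secret Sharing Based on Min-Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamoto and Shikata proved two existence theorems for secret sharing schemes (SSSs) that are non-perfect but lose no min-entropy. The first covers every non-uniform, non-deterministic binary secret and every monotone access structure with a non-empty forbidden set. The second gives ideal $(k,n)$-threshold schemes for certain non-uniform secrets in $\mathbb{F}_t$, where $2\le k\le n<t$.

We derive both from one identity, obtained by mixing a perfect scheme with one of its own outcomes. No posterior distribution has to be computed case by case. A variant of the argument answers their question on non-binary secrets: for the same access structures, such a scheme exists exactly when the secret is not uniform on its (finite) support.
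\end{abstract}

\section{Introduction}
A secret sharing scheme (SSS) \cite{Shamir,Blakley} splits a secret among $n$ users so that the \emph{qualified} sets of users can reconstruct it. The scheme is \emph{perfect} if the shares of each remaining, \emph{forbidden}, set are independent of the secret. A weaker demand is that these shares should not raise the chance of guessing the secret in one try. This is security in the sense of min-entropy, studied for encryption by Alimomeni and Safavi-Naini \cite{AS} and later in \cite{IS15}.

Iwamoto and Shikata \cite{IS} brought this notion to SSSs. Their main results are two existence theorems for schemes that satisfy it without being perfect.

The first \cite[Theorem 2]{IS} concerns biased binary secrets and general access structures. It is proved by analyzing an $(n,n)$-threshold scheme with independent biased masks, and then applying the method of Ito, Saito, and Nishizeki \cite{ISN}. The second \cite[Theorem 4]{IS} concerns threshold schemes that are \emph{ideal}, meaning that each share has the same min-entropy as the secret. It uses a non-uniform distribution on Shamir's polynomials. Each construction is verified in its own appendix, by computing the posterior distribution of the secret in separate cases and averaging. We know of no other proofs in the literature.

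In this paper, both theorems come from a single operation. Start with a perfect scheme for a uniform secret, and with probability $\delta$ replace its whole outcome by a fixed sharing of the secret $0$. Before the change, a forbidden set finds all secrets equally likely. The change favors only $0$, so $0$ is a best guess whatever the set sees, and its shares are of no help. This gives the first theorem for every non-deterministic biased bit and every monotone access structure with a non-empty forbidden set (Theorem~\ref{thm:binary}), and the second over $\mathbb{F}_t$ for $2\le k\le n<t$ (Theorem~\ref{thm:ideal}). Each of these side conditions is either assumed in \cite{IS} or necessary; see Remarks~\ref{rem:hyp1} and~\ref{rem:hyp2}.

For the same access structures, a small variation determines all distributions on finite sets that admit a non-perfect scheme secure in this sense (Theorem~\ref{thm:general}). This answers the problem posed in \cite[Remark 5]{IS}.

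The ingredients are not new. The two perfect schemes we use are those of \cite{ISN} and \cite{Shamir}, and we include their short proofs. That no min-entropy leaks when the best guess is unaffected by the observation is a standard fact in quantitative information flow \cite{Smith}; related examples of zero leakage appear in \cite{ADAL,KM}. The distribution in Theorem~\ref{thm:ideal} is the one given in \cite{IS}. Our contribution is to read it as a mixture, and to show that the same mixture also proves the first theorem.

Section~\ref{sec:model} fixes the definitions and Section~\ref{sec:mix} analyzes the mixture. Sections~\ref{sec:general} and~\ref{sec:ideal} apply it to general and to threshold access structures. The Appendix, on which none of the theorems depends, shows that the second theorem needs some restriction on the field.

\section{Model and Security Definition}\label{sec:model}
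\subsection{Access Structures and Schemes}
Write $[n]:=\{1,\ldots,n\}$. A \emph{monotone access structure} $\varGamma=(\mathscr{Q},\mathscr{F})$ partitions $2^{[n]}$ into qualified and forbidden sets so that subsets of forbidden sets are forbidden.

All random variables take finitely many values. Consider a joint distribution of a secret $S$ and shares $V=(V_1,\ldots,V_n)$, and put $V_{\ca{U}}:=(V_i)_{i\in\ca{U}}$. A value of $(S,V)$ with positive probability is called a \emph{row}. The distribution is an \emph{SSS for $\varGamma$} if, on the set of rows, $V_{\ca{Q}}$ determines $S$ for every $\ca{Q}\in\mathscr{Q}$. Given the secret $s$, the dealer draws the shares from $P_{V|S}(\cdot|s)$.

\subsection{Information Measures and Security Criteria}
The min-entropy and the conditional min-entropy are
\begin{align*}
R_\infty(X)&:=-\log\max_x P_X(x),\\
R_\infty(X|Y)&:=-\log\sum_y\max_x P_{XY}(x,y).
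\end{align*}

\begin{de}[\cite{IS}]
An SSS is \emph{$R_\infty$-secure} if $R_\infty(S|V_{\ca{F}})=R_\infty(S)$ for all $\ca{F}\in\mathscr{F}$. It is \emph{ideal} if, in addition, $R_\infty(V_i)=R_\infty(S)$ for all $i\in[n]$. An SSS is \emph{perfect} if $S$ and $V_{\ca{F}}$ are independent for all $\ca{F}\in\mathscr{F}$, and \emph{non-perfect} otherwise.
\end{de}

In terms of Shannon entropy, non-perfect means that $H(S|V_{\ca{F}})<H(S)$ for some forbidden $\ca{F}$.

\section{A Unified Proof of Security}\label{sec:mix}
Suppose that one secret $a$ satisfies
\begin{align}\label{eq:best}
P_{SV_{\ca{F}}}(s,v)\le P_{SV_{\ca{F}}}(a,v)\quad\text{for all } s,v.
\end{align}
Summing over $v$ shows that $\sum_v\max_sP_{SV_{\ca{F}}}(s,v)$ and $\max_sP_S(s)$ both equal $P_S(a)$. Thus \eqref{eq:best} implies
$R_\infty(S|V_{\ca{F}})=R_\infty(S)=-\log P_S(a)$.

\begin{lem}\label{lem:mix}
Let $(S',V')$ be a perfect SSS for $\varGamma$ whose secret is uniform on $t\ge2$ values, and let $(0,v^*)$ be one of its rows. Using an independent coin, let $(S,V)$ be $(0,v^*)$ with probability $\delta\in[0,1]$, and $(S',V')$ otherwise. Then $(S,V)$ is an SSS for $\varGamma$, and for all $\ca{F}\in\mathscr{F}$,
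\begin{align}\label{eq:value}
R_\infty(S|V_{\ca{F}})=R_\infty(S)=-\log\Big(\delta+\frac{1-\delta}{t}\Big).
\end{align}
If $0<\delta<1$ and $V'_{\ca{F}}$ is non-constant for some $\ca{F}\in\mathscr{F}$, then $S$ is non-uniform and the scheme is non-perfect.
\end{lem}

{\em Proof.} No new row is created, so qualified sets still recover the secret. For $\ca{F}\in\mathscr{F}$,
\begin{align}\label{eq:mix}
P_{SV_{\ca{F}}}(s,v)=\frac{1-\delta}{t}P_{V'_{\ca{F}}}(v)+\delta\,\mathbf{1}[s=0,\ v=v^*_{\ca{F}}].
\end{align}
The first term does not depend on $s$, and the second vanishes unless $s=0$. So \eqref{eq:best} holds with $a=0$, and $P_S(0)=\delta+(1-\delta)/t$ gives \eqref{eq:value}. Under the last hypothesis, $P_S(0)>1/t$, and $V_{\ca{F}}$ takes some value $v\ne v^*_{\ca{F}}$ with positive probability. Given this value, $S$ is uniform by \eqref{eq:mix}. Hence $S$ and $V_{\ca{F}}$ are dependent. \eop

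\section{Existence of Non-Perfect SSSs for General Access Structures}\label{sec:general}
\subsection{Binary Secrets}
We start from the following classical perfect scheme.

\smallskip\noindent
{\em Construction $\varPi_{\rm add}$ \cite{ISN}:} List all forbidden sets, including $\emptyset$, as $\ca{F}_1,\ldots,\ca{F}_m$. To share $s\in\mathbb{Z}_t$, choose pieces $w_1,\ldots,w_m\in\mathbb{Z}_t$ uniformly subject to $\sum_jw_j=s$. Hand $w_j$ to every user outside $\ca{F}_j$.
\smallskip

A qualified set lies in no $\ca{F}_j$, so it holds every piece and recovers $s$. The set $\ca{F}_j$ misses $w_j$, and the other $m-1$ pieces are independent and uniform whatever $s$ is. So the scheme is perfect. A non-empty forbidden set holds the piece indexed by $\emptyset$, so its shares are non-constant.

\begin{thm}[{\cite[Theorem 2]{IS}}]\label{thm:binary}
Let $\varGamma$ be a monotone access structure with a non-empty forbidden set. For every non-uniform, non-deterministic distribution $P_S$ on $\{0,1\}$, there is a non-perfect $R_\infty$-secure SSS for $\varGamma$ with secret distribution $P_S$.
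\end{thm}

{\em Proof.} Label the secrets so that $p:=P_S(0)\in(1/2,1)$. Apply Lemma~\ref{lem:mix} to $\varPi_{\rm add}$ with a uniform secret in $\mathbb{Z}_2$, the all-zero row, and $\delta=2p-1\in(0,1)$. The resulting secret is $0$ with probability $\delta+(1-\delta)/2=p$. \eop

\begin{rem}\label{rem:hyp1}
Deterministic secrets are also excluded in \cite[Section IV]{IS}. The non-empty forbidden set is tacit there, and it is necessary, since without one every scheme is perfect.
\end{rem}

\begin{rem}
If $\varGamma$ has at least two maximal forbidden sets, it is enough to list those in $\varPi_{\rm add}$, because each of them holds the pieces indexed by the others. The shares then have the same number of bits as in \cite{IS}. For the $(n,n)$-threshold structure with $n\ge2$, each share becomes one bit, equal to $0$ with probability $p$. This scheme is ideal, whereas the one in \cite[Theorem 3]{IS}, which it replaces, is not.
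\end{rem}

\subsection{Arbitrary Secrets}
For a general distribution, we favor one row of a \emph{less} likely secret, by an amount too small to violate \eqref{eq:best}.

\begin{thm}\label{thm:general}
Let $\varGamma$ be a monotone access structure with a non-empty forbidden set, and let $P_S$ be a distribution on a finite set. A non-perfect $R_\infty$-secure SSS for $\varGamma$ with secret distribution $P_S$ exists if and only if $P_S$ is not uniform on its support.
\end{thm}

{\em Proof.} Identify the support with $\mathbb{Z}_t$. Suppose that $P_S$ is not uniform. Choose a most likely secret $a$ and a secret $b$ with $P_S(b)<P_S(a)$, and put $\epsilon:=(P_S(a)-P_S(b))t^{-m}$. The dealer follows $\varPi_{\rm add}$, except that on input $b$, with probability $\epsilon$, it uses the fixed pieces $(b,0,\ldots,0)$. Recovery is unaffected.

Let a forbidden set $\ca{F}$ hold $d$ pieces, and let $v$ be any of the $t^d$ possible values of $V_{\ca{F}}$. Then $P_{SV_{\ca{F}}}(s,v)=P_S(s)t^{-d}$ for $s\ne b$, while
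\begin{align*}
P_{SV_{\ca{F}}}(b,v)\le P_S(b)t^{-d}+\epsilon\le P_S(a)t^{-d}.
\end{align*}
So \eqref{eq:best} holds. If $\ca{F}\neq\emptyset$, then $d\ge1$, and $V_{\ca{F}}$ is uniform given $S=a$ but not given $S=b$. The scheme is therefore non-perfect.

Conversely, suppose that $P_S$ is uniform and the scheme is $R_\infty$-secure. For every $\ca{F}\in\mathscr{F}$ and every secret $a$,
\begin{align*}
\sum_vP_{SV_{\ca{F}}}(a,v)=\frac1t=\sum_v\max_sP_{SV_{\ca{F}}}(s,v).
\end{align*}
The two sums must agree term by term. Hence $P_{SV_{\ca{F}}}(a,v)$ does not depend on $a$, and the scheme is perfect. \eop

\section{Existence of Ideal Non-Perfect $(k,n)$-Threshold SSSs}\label{sec:ideal}
In the $(k,n)$-threshold structure, the qualified sets are those with at least $k$ users.

\smallskip\noindent
{\em Construction $\varPi_{\rm poly}$ ($\varPi_2$ in \cite{IS}):} Let $1\le k\le n<t$ with $t$ a prime power, and let $t^{-k}\le p\le1$. Identify the users with distinct non-zero elements of $\mathbb{F}_t$. Draw a polynomial $f$ of degree less than $k$ over $\mathbb{F}_t$, giving probability $p$ to the zero polynomial and $(1-p)/(t^k-1)$ to each of the others. Set $S:=f(0)$ and $V_i:=f(i)$.

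\begin{thm}[{\cite[Theorem 4]{IS}}]\label{thm:ideal}
The construction $\varPi_{\rm poly}$ is an ideal $R_\infty$-secure $(k,n)$-threshold SSS. Specifically, for $|\ca{F}|\le k-1$ and $i\in[n]$,
\begin{align}
R_\infty(S|V_{\ca{F}})&=R_\infty(S)=R_\infty(V_i)\nonumber\\
&=-\log\frac{pt^k+(1-p)t^{k-1}-1}{t^k-1}.\label{eq:ideal}
\end{align}
If $k\ge2$ and $t^{-k}<p<1$, then $S$ is non-uniform and the scheme is non-perfect.
\end{thm}

{\em Proof.} Evaluation at $k$ distinct points is a bijection from the polynomials of degree less than $k$ onto $\mathbb{F}_t^k$. So any $k$ shares determine $f$, and for uniform $f$ any $k$ of $f(0),\ldots,f(n)$ are independent and uniform. Uniform $f$ thus gives a perfect scheme with uniform secret and uniform individual shares \cite{Shamir}.

Apply Lemma~\ref{lem:mix} to this scheme, the all-zero row, and
\begin{align*}
\delta:=\frac{pt^k-1}{t^k-1}\in[0,1].
\end{align*}
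Each non-zero polynomial gets probability $(1-\delta)t^{-k}=(1-p)/(t^k-1)$, so the mixture is $\varPi_{\rm poly}$. Each $V_i$, like $S$, is a uniform element of $\mathbb{F}_t$ reset to $0$ with probability $\delta$. Hence $R_\infty(V_i)=R_\infty(S)$, and substituting $\delta$ in \eqref{eq:value} gives \eqref{eq:ideal}. If $k\ge2$ and $t^{-k}<p<1$, then $\{1\}$ is forbidden and $0<\delta<1$, so the last part of the lemma applies. \eop

\begin{rem}\label{rem:hyp2}
The scheme is perfect when $k=1$ or $p\in\{t^{-k},1\}$, so the conditions in the last sentence of Theorem~\ref{thm:ideal} are necessary. The condition $n<t$ comes from the construction in \cite{IS}, which also identifies users with field elements; for $k\ge2$ the element $0$ cannot be used, as its share is the secret. The words ``arbitrary finite field'' in \cite[Theorem 4]{IS} have to be read subject to this convention. Indeed, the next proposition rules out $t=2$, $(k,n)=(2,3)$ for any construction.
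\end{rem}

\begin{prop}\label{prop:small}
No ideal $R_\infty$-secure $(2,3)$-threshold SSS has a non-deterministic binary secret.
\end{prop}

{\em Proof.} See the Appendix. \eop

\begin{thebibliography}{9}
\bibitem{Shamir}
A.~Shamir, ``How to share a secret,'' {\em Commun.\ ACM}, vol.~22, no.~11, pp.~612--613, 1979.

\bibitem{Blakley}
G.~R. Blakley, ``Safeguarding cryptographic keys,'' {\em Proc.\ AFIPS National Computer Conference}, vol.~48, pp.~313--317, 1979.

\bibitem{AS}
M.~Alimomeni and R.~Safavi-Naini, ``Guessing secrecy,'' {\em Proc.\ ICITS}, LNCS 7412, pp.~1--13, 2012.

\bibitem{IS15}
M.~Iwamoto and J.~Shikata, ``Constructions of symmetric-key encryption with guessing secrecy,'' {\em Proc.\ IEEE ISIT}, 2015.

\bibitem{IS}
M.~Iwamoto and J.~Shikata, ``Secret sharing schemes based on min-entropies,'' arXiv:1401.5896, 2014.

\bibitem{ISN}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Multiple assignment scheme for sharing secret,'' {\em J.\ Cryptology}, vol.~6, pp.~15--20, 1993.

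\bibitem{Smith}
G.~Smith, ``Quantifying information flow using min-entropy,'' {\em Proc.\ QEST}, pp.~159--167, 2011.

\bibitem{ADAL}
S.~Asoodeh, M.~Diaz, F.~Alajaji, and T.~Linder, ``Privacy-aware guessing efficiency,'' arXiv:1704.03606, 2017.

\bibitem{KM}
M.~H.~R. Khouzani and P.~Malacaria, ``Generalised entropies and metric-invariant optimal countermeasures for information leakage under symmetric constraints,'' arXiv:1811.09652, 2018.
\end{thebibliography}

\appendix[Proof of Proposition~\ref{prop:small}]
Take an ideal $R_\infty$-secure $(2,3)$-threshold SSS with $S\in\{0,1\}$, and let $p:=\max_sP_S(s)$. Each $V_i$ has a value of probability $p$, which we name $0$. Put $X_i:=\mathbf{1}[V_i\ne0]$.

Fix $i\ne j$. Since $(V_i,V_j)$ determines $S$, every $v$ in the support of $V_j$ satisfies
\begin{align*}
P_{V_iV_j}(0,v)\le\max_sP_{SV_j}(s,v).
\end{align*}
Summed over $v$, the left side is $p$ by the choice of $0$, and the right side is $p$ by security. So equality holds for each $v$, and both sides are positive.

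Let $g_{ij}(v)$ be the secret recovered from $V_i=0$, $V_j=v$. The event $\{V_i=0,V_j=v\}$ is contained in $\{S=g_{ij}(v),V_j=v\}$, and by the equality they have the same probability. Thus, on every row, $S=g_{ij}(V_j)$ exactly when $V_i=0$. As $S$ is binary, this says
\begin{align*}
S=g_{ij}(V_j)\oplus X_i.
\end{align*}
Likewise $S=g_{ji}(V_i)\oplus X_j$. Evaluating the latter on a row with $V_i=0$, $V_j=v$ gives $g_{ij}(v)=g_{ji}(0)\oplus\mathbf{1}[v\ne0]$. Therefore $S\oplus X_i\oplus X_j$ equals the constant $g_{ji}(0)$. Adding these identities modulo $2$ for the pairs $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$ shows that $S$ is constant. \eop

\end{document}
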